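# MS-MLR: Exploiting Class Mass for Near-Optimal Distributed Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When neither the data nor the model fits on one machine, multinomial logistic regression must be trained with both of them partitioned. The DS-MLR algorithm of Raman et al. does this and reaches accuracy $\epsilon$ in $O(1/\epsilon^2)$ iterations. Accelerated methods converge linearly, but their rates do not improve with the number of classes. We present a method, MS-MLR, that needs only $\widetilde O\big(1+\sqrt{\kappa/(KD)}\big)$ iterations, with logarithmic dependence on $1/\epsilon$. Here $K$ is the number of classes, $D$ is the number of features, and $\kappa$ is the squared data radius divided by the regularization parameter. An iteration has the same arithmetic cost and communication volume as one of DS-MLR. For $K=O(D)$ the storage bound is also the same. The leading term improves on accelerated coordinate descent by a factor $\sqrt K$, and on accelerated variance reduction by $\sqrt{KD/N}$ for $N$ data points. Over a polynomial range of $\kappa$, we prove that the rate is optimal up to logarithmic factors among all algorithms with this communication budget.

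## 1 Introduction

This paper studies how fast multinomial logistic regression (MLR) can be solved when $N$ data points and a $K\times D$ model are spread over $P$ workers. Partitioning only the data leaves a full model on each worker, and partitioning only the model leaves a full dataset. DS-MLR [1] avoids both by circulating blocks of the model around a ring. Its convergence theorem gives error $O(1/\sqrt T)$ after $T$ iterations, for data of norm at most $r$.

Better rates follow from general methods. Table 1 lists them in terms of $\kappa=r^2/\lambda$, where $\lambda$ is the regularization parameter. These rates do not benefit from a large $K$. The obstacle for coordinate methods is that any single class can carry a constant fraction of the predicted probability, so no global curvature bound for a class decreases with $K$.

However, the predicted probabilities sum to one, so few classes can have large curvature *at the same time*. We measure the probability mass of every class at each step and update a proportional number of its coordinates. Acceleration survives even if these masses change completely between steps.

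| Method | Iterations |
|---|---|
| DS-MLR [1] ($r,\lambda$ fixed) | $1/\epsilon^2$ |
| Accelerated gradient [5] | $1+\sqrt{\kappa}$ |
| Accelerated variance reduction [6, 7] (counting arithmetic only) | $1+\sqrt{\kappa/N}$ |
| Accelerated coordinate descent [8, 9, 10] | $1+\sqrt{\kappa/D}$ |
| **MS-MLR** | $1+\sqrt{\kappa/(KD)}$ |

*Table 1: Cost of reaching accuracy $\epsilon$, in units of one DS-MLR iteration. Logarithmic factors are omitted.*

Our contributions are:

1. We give MS-MLR, which partitions both data and model and needs $\widetilde O(1+\sqrt{\kappa/(KD)})$ iterations under the assumption of [1]. In particular, it solves MLR in nearly linear time whenever $\kappa$ is at most the number of parameters.
2. For $K\le D$ we obtain a single-loop algorithm with explicit constants, within the storage bound of DS-MLR.
3. We prove a nearly matching lower bound that allows arbitrary local computation and arbitrarily many messages.

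Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes the method and Section 5 distributes it. Section 6 gives the theorems and their limitations, and Section 7 concludes.

## 2 Related Work

Replacing the log-partition function by a variational bound underlies the model-parallel method of Gopal and Yang [2], DS-MLR [1], and the stabilized stochastic methods of Fagan and Iyengar [3]. The recent SCENT method [4] has rate $O(1/\sqrt T)$ for this formulation. We use the same bound to analyze a single step.

Accelerated variance reduction [6, 7] solves MLR in time $\widetilde O(NKD+KD\sqrt{N\kappa})$. Our total time is $\widetilde O(NKD+N\sqrt{KD\kappa})$. Its second term is smaller when $KD>N$, as in seven of the eight datasets of [1]. Ball acceleration [11] and recent algorithms for matrix games [12] lead to cube-root bounds on the number of linear solves or matrix-vector products. Our term $\sqrt{\kappa/(KD)}$ is below $\kappa^{1/3}$ whenever $\kappa<(KD)^3$.

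Our method is closest to accelerated coordinate descent with nonuniform sampling [8, 9, 10]. We take the momentum scheme and its potential function from that literature, and the implicit storage of iterates from Lee and Sidford [13]. With global smoothness constants, those methods need $\widetilde O(KD+K\sqrt{D\kappa})$ coordinate updates for MLR. We need $\widetilde O(KD+\sqrt{KD\kappa})$. Yue et al. [14, 15] obtain accelerated bounds for quadratics in terms of the Hessian spectrum. The extension to general convex functions in [14] has an additional term of order $\epsilon^{-2/7}$ times the dimension.

Sampling by the local curvature of a softmax was used by Sidford and Tian [16], and related local estimates drive the coordinate methods of Carmon et al. [17]. These works treat $\ell_\infty$ regression and matrix games, where the dual variable lies in one simplex or ball. MLR has $N$ simplices. Podlipnova et al. [18] adapt accelerated block sampling to the objective gap. Babichev et al. [19] sample classes and features for $\ell_1$-regularized classification, with sublinear rates. The random rotation we use is due to Ailon and Chazelle [20] and was applied to coordinate methods in [21].

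Lower bounds for distributed optimization include the round bounds of Arjevani and Shamir [22] and the bit bounds of [23, 24]. Our proof follows the pattern of pointer chasing [25], with a cleaning step inspired by [26, 27].

## 3 Multinomial Logistic Regression

The data are $x_1,\dots,x_N\in\mathbb R^D$ with $\|x_i\|\le r$ and labels $y_i\in\{1,\dots,K\}$, where $K\ge2$. The model $W$ has rows $w_1,\dots,w_K$ and predicts

$$p_{ik}(W)=\frac{\exp(w_k^Tx_i)}{\sum_{l}\exp(w_l^Tx_i)}.$$

The objective, called $L_1$ in [1], is

$$F(W)=\frac\lambda2\|W\|^2+f(W),\qquad f(W)=-\frac1N\sum_{i=1}^N\log p_{i,y_i}(W).$$

Norms of models and gradients are Frobenius norms. Let $W^*$ be the minimizer and $F^*=F(W^*)$.

Let $\mathcal B$ be the ball of radius $R=\sqrt{2\log K/\lambda}$ about the origin, and let $\Pi$ be the projection onto it. Outside $\mathcal B$ we have $F(W)>\log K=F(0)$. Hence $W^*\in\mathcal B$, and convexity along rays gives

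$$F(\Pi W)\le F(W)\quad\text{for all }W.\tag{1}$$

As in [1], there are $P\le\min\{N,K\}$ workers on a ring. Each holds $O(N/P)$ data points and $O(K/P)$ classes, and the assignment of data is arbitrary. In one iteration of DS-MLR, a worker sends $2P$ model blocks of size $KD/P$. We therefore count as **one iteration**

$$O(NKD/P)\text{ arithmetic operations and }O(KD)\text{ transmitted words per worker.}$$

Arithmetic is exact, and elementary functions have unit cost. The notation $\widetilde O$ hides logarithmic factors in $N,K,D,\kappa$ and $1/\epsilon$.

## 4 Mass-Sampled Multinomial Logistic Regression (MS-MLR)

*Rotation.* Pad $D$ to a power of two. Multiply all data points by one diagonal matrix of random signs and then by the orthogonal Hadamard matrix. By Hoeffding's inequality, a given entry exceeds $t$ in absolute value with probability at most $2e^{-Dt^2/(2r^2)}$. So with probability at least $1/2$,

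$$\max_{i,j}|x_{ij}|\le\nu,\qquad\text{where }\ \nu^2=r^2\min\Big\{1,\frac{2\log(4ND)}{D}\Big\}.\tag{2}$$

We redraw the signs until (2) holds. The problem is unchanged up to a rotation of the rows of $W$. Rotating the data, and rotating the answer back, has a one-time expected cost of $O((N+K)D\log D/P)$ per worker.

*Class mass.* Define

$$\rho_k(W)=\frac1N\sum_{i=1}^N\big(p_{ik}(W)+[y_i=k]\big),\qquad\text{so that }\ \sum_k\rho_k(W)=2.$$

We work with objectives of the form

$$G(W)=f(W)+\frac\alpha2\|W-W^\circ\|^2+\text{const},\tag{3}$$

for which we give class $k$ the weight

$$\beta_k(W)=\nu^2\rho_k(W)+\nu\alpha\|w_k-w_k^\circ\|.\tag{4}$$

The objective $F$ is the case $\alpha=\lambda$, $W^\circ=0$.

The weight has two roles. It bounds the current curvature of $f$ along each coordinate of class $k$. It also bounds $\nu$ times each partial derivative of $G$ in that class. The second property keeps the steps short enough for the first to remain valid.

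*Momentum.* We keep two iterates $W,Z\in\mathcal B$, both initially zero. Given parameters $\sigma,\theta$ and a gradient estimate $\hat g$, we use

$$V=\frac{W+\theta Z}{1+\theta},\qquad Z^+=\Pi\Big((1-\theta)Z+\theta V-\frac\theta\sigma\hat g\Big).\tag{5}$$

## 5 Distributing the Computation of MS-MLR

Data points and model blocks stay on their workers. Each worker keeps a table of the scores $w_k^Tx_i$ and $z_k^Tx_i$ for its own data points and all classes. The storage per worker is therefore $O((ND+KD+NK)/P)$. A vector of length $m$ can be summed over the ring and returned to all workers with $O(m)$ words per worker.

### 5.1 MS-MLR for $K\le D$

Use the weights (4) for $F$, and set

$$\Lambda=\frac{2\nu^2}K+\frac{\nu\lambda R}{\sqrt K},\qquad L=\lambda+2\Lambda,\qquad\sigma=\lambda,\qquad\theta=\frac1D\sqrt{\frac\lambda L}.$$

**Algorithm 1.** One iteration consists of $D$ repetitions of the following step.

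1. Form $V$ by (5), and set $n_k=\lceil\beta_k(V)/\Lambda\rceil$ for every class.
2. Let $S_k$ consist of $n_k$ cyclically consecutive features, with a uniformly random start.
3. Compute $g_{kj}=\partial_{kj}F(V)$ for all $k$ and $j\in S_k$.
4. On these entries set $\delta_{kj}=-g_{kj}/(n_k^2L)$ and $\hat g_{kj}=Dg_{kj}/n_k$. Set the other entries to zero.
5. Set $W\leftarrow\Pi(V+\delta)$ and $Z\leftarrow Z^+$.

Since $V\in\mathcal B$, Cauchy–Schwarz gives $\sum_k\beta_k(V)\le K\Lambda$. Thus

$$1\le n_k\le K\le D,\qquad\sum_kn_k\le2K.$$

From its score table, a worker obtains its probabilities and its contributions to all masses in $O(NK/P)$ operations. Each selected partial derivative costs $O(N/P)$, as does its effect on the table. Mixing and rescaling the table cost $O(NK/P)$.

Apart from the selected entries, a step acts on every pair $(w_k,z_k)$ by the same invertible $2\times2$ matrix. The owners store these pairs relative to the accumulated product of those matrices, together with each pair's $2\times2$ Gram matrix. Updating class $k$ and its norms then costs $O(n_k)$.

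The workers exchange masses, norms, starting positions and selected derivatives, which is $O(K)$ words. Hence $D$ steps fit in the budget of one iteration.

### 5.2 MS-MLR for $K>D$

Now a heavy class could request more than $D$ coordinates. We instead update one coordinate at a time inside an accelerated proximal point loop [28]. For a target accuracy $\epsilon\in(0,1)$, set

$$\mu=\lambda+\frac{\nu^2\log K}K,\qquad\sigma=\frac\lambda2,\qquad\theta=\sqrt{\frac\sigma\mu},\qquad M=\Big\lceil24KD\log\frac{18\log K}{\theta\epsilon}\Big\rceil.$$

**Algorithm 2.** Repeat the following outer step $\lceil\theta^{-1}\log(4\log K/\epsilon)\rceil$ times.

1. Form $V$ by (5). Let $G(U)=F(U)+\frac\mu2\|U-V\|^2$, which has the form (3) with $\alpha=\lambda+\mu$ and $W^\circ=\mu V/\alpha$. Set $U\leftarrow W$.
2. Repeat $M$ times: draw $k$ with probability proportional to $L_k=\alpha+2\beta_k(U)$, draw $j$ uniformly, and set $u_{kj}\leftarrow u_{kj}-\partial_{kj}G(U)/L_k$.
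3. Set $\hat g=\mu(V-U)$ and $Z\leftarrow Z^+$. Set $W\leftarrow U$ if $F(U)\le F(0)$, and $W\leftarrow0$ otherwise.

The distribution of $k$ is a mixture, with known weights, of four distributions:

- the uniform distribution;
- the label of a uniformly chosen data point;
- a draw from $p_i(U)$ for a uniformly chosen $i$;
- the distribution proportional to $\|u_k-w_k^\circ\|$.

For each of its data points, a worker keeps a binary tree of partial sums of $\exp(u_k^Tx_i)$. It keeps one more tree for the $K$ norms. Sampling, computing $L_k$ and the derivative, and updating the trees then cost $O(N\log K/P)$ operations and $O(1)$ words. The rest of an outer step costs $O((NK+KD)/P)$ operations and $O(K)$ words. So an outer step costs $O(M\log K/(KD))$ iterations.

## 6 Convergence

**Theorem 1.** *Suppose $\|x_i\|\le r$ for all $i$, and let*

$$s=\frac{\nu^2}{\lambda K}\le\frac{2\kappa\log(4ND)}{KD}.$$

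*(a) If $K\le D$, the iterate $W^T$ of Algorithm 1 after $T$ iterations satisfies*

$$\mathbb E F(W^T)-F^*\le\min\{2\log K,\kappa\}\,\exp\left(-\frac{T}{\sqrt{1+4s+\sqrt{8s\log K}}}\right).$$

*(b) For every $K$ and $D$, Algorithm 2 returns $W$ with $\mathbb EF(W)-F^*\le\epsilon$ within*

$$O\Big(\sqrt{1+s\log K}\;\log K\;\log^2\frac{(1+s)K}\epsilon\Big)$$

*iterations.*

*In both cases $\widetilde O\big(1+\sqrt{\kappa/(KD)}\big)$ iterations suffice.*

The bounds hold for the last iterate and do not depend on $P$. They need no balance between classes and no similarity between the workers' data. Since $s\le\kappa/K$, the bound in (a) is at most $\kappa\exp(-T/\sqrt{2+3\kappa})$, which involves none of $N,K,D,P$.

The key point of the proof is that sampling probabilities proportional to $n_k$ are paired with step sizes proportional to $1/n_k^2$. The decrease in the objective then pays for the second moment of $\hat g$, whatever the current masses are. The proof is in Appendix A.

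The next theorem shows that the dependence on $\kappa/(KD)$ is optimal.

**Theorem 2.** *Let $D$ be sufficiently large, let $K\le D$ be even, and let $N$ be any positive multiple of $4K\lfloor D/4\rfloor$. Let $r=1$ and*

$$KD\log^{10}D\le\kappa\le KD^{7/6}.$$

*Two parties each hold $N/2$ data points, and each outputs a prescribed part of $\widehat W$. Suppose a randomized protocol achieves $F(\widehat W)-F^*\le D^{-17}$ with probability at least $2/3$ on every dataset. Then it exchanges $\Omega\big(\sqrt{KD\kappa}/\log^3D\big)$ bits in the worst case.*

The proof is in Appendix B. Only two links join the two halves of a ring. With words of $O(\log D)$ bits, every ring algorithm therefore needs $\Omega(\sqrt{\kappa/(KD)}/\log^4D)$ iterations in this range. Words of that length suffice for Algorithm 1 (Appendix A.3). In particular, although variance reduction uses less arithmetic when $N\gg KD$, its rate cannot be attained in general within this communication budget.

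The results have the following limitations.

- They concern a new algorithm, and say nothing further about the original DS-MLR updates.
- MS-MLR divides its communication into more messages. An iteration has $O(D)$ collective operations in Algorithm 1 and up to $O(KD)$ in Algorithm 2, against two trips around the ring in DS-MLR.
- The score table exceeds the storage bound of DS-MLR when $K\gg D$.
- As in Table 2 of [1], costs are counted for dense data. The rotation does not preserve sparsity.
- Optimality is proved only in the range of Theorem 2.

## 7 Conclusion

We showed that distributed MLR can be solved at an accelerated rate governed by the condition number divided by the number of parameters. The gain in $K$ comes from assigning coordinate updates according to the current mass of each class. It remains open whether the same rate is possible without the score table, or with costs proportional to the number of nonzeros in the data.

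## Appendix A. Rates of convergence

### A.1 Two lemmas

**Lemma 1.** *Let $G$ have the form (3), and let $g=\nabla G(V)$. For each $k$, take a set $S_k$ of $n_k\ge0$ features and a number $L_k\ge\alpha+2n_k\beta_k(V)$. Put $\delta_{kj}=-g_{kj}/L_k$ for $j\in S_k$, and $\delta_{kj}=0$ otherwise. Then*

$$G(V+\delta)\le G(V)-\sum_k\sum_{j\in S_k}\frac{g_{kj}^2}{2L_k}.$$

*Proof.* All quantities are evaluated at $V$. We have

$$g_k=\alpha(v_k-w_k^\circ)+\frac1N\sum_i\big(p_{ik}-[y_i=k]\big)x_i,$$

so $\nu\|g_k\|_\infty\le\beta_k$. The score changes $t_{ik}=\delta_k^Tx_i$ therefore satisfy

$$|t_{ik}|\le n_k\beta_k/L_k\le\tfrac12,\qquad t_{ik}^2\le n_k\nu^2\|\delta_k\|^2.$$

The log-partition function of data point $i$ changes by

$$\log\sum_kp_{ik}e^{t_{ik}}\le\sum_kp_{ik}(e^{t_{ik}}-1)\le\sum_kp_{ik}(t_{ik}+t_{ik}^2).$$

Averaging over $i$ and adding the remaining terms of $G$ gives

$$G(V+\delta)\le G(V)+\langle g,\delta\rangle+\sum_k\Big(\frac\alpha2+n_k\nu^2\rho_k\Big)\|\delta_k\|^2.$$

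The coefficient of $\|\delta_k\|^2$ is at most $L_k/2$. Substituting $\delta$ finishes the proof. ∎

The next lemma is the standard acceleration argument, with error terms. Let

$$\Psi(W,Z)=F(W)-F^*+\frac\sigma2\|Z-W^*\|^2.$$

**Lemma 2.** *Let $W,Z\in\mathcal B$ and $0<\theta\le1$, and define $V,Z^+$ by (5). Suppose that a number $\phi$ and a matrix $g$ satisfy*

$$F(Y)\ge\phi+\langle g,Y-V\rangle+\frac\sigma2\|Y-V\|^2\quad\text{for all }Y,\tag{6}$$

*and that the random pair $(W^+,\hat g)$ satisfies*

$$\mathbb E\Big[F(W^+)+\frac{\theta^2}{2\sigma}\|\hat g\|^2\Big]\le\phi+\zeta.\tag{7}$$

*Then $\mathbb E\Psi(W^+,Z^+)\le(1-\theta)\Psi(W,Z)+\zeta+2\theta R\|\mathbb E\hat g-g\|$.*

*Proof.* Let $\bar Z=(1-\theta)Z+\theta V\in\mathcal B$. Projection does not increase the distance to $W^*$, so

$$\frac\sigma2\mathbb E\|Z^+-W^*\|^2\le\frac\sigma2\|\bar Z-W^*\|^2+\theta\langle g,W^*-\bar Z\rangle+\frac{\theta^2}{2\sigma}\mathbb E\|\hat g\|^2+2\theta R\|\mathbb E\hat g-g\|.$$

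By convexity,

$$\|\bar Z-W^*\|^2\le(1-\theta)\|Z-W^*\|^2+\theta\|V-W^*\|^2.$$

Using $\theta(Z-V)=V-W$ and then (6),

$$\begin{aligned}\theta\langle g,W^*-\bar Z\rangle&=\theta\langle g,W^*-V\rangle+(1-\theta)\langle g,W-V\rangle\\&\le\theta F^*+(1-\theta)F(W)-\phi-\frac{\theta\sigma}2\|V-W^*\|^2.\end{aligned}$$

Substitute these two bounds and add (7). ∎

### A.2 Proof of Theorem 1

We have $\|\nabla F(0)\|\le r$ and $\sigma\le\lambda$. Strong convexity therefore gives

$$\Psi(0,0)\le2(F(0)-F^*)\le\min\{2\log K,\kappa\}.$$

*Part (a).* Condition on the state before a step. Inequality (6) holds with $\phi=F(V)$ and $g=\nabla F(V)$. Each feature belongs to $S_k$ with probability $n_k/D$, so $\mathbb E\hat g=g$.

Since $n_k\ge1$ and $n_k\Lambda\ge\beta_k$, we have $n_k^2L\ge\lambda+2n_k\beta_k$. Lemma 1 and (1) give

$$F(W^+)\le F(V)-\sum_k\sum_{j\in S_k}\frac{g_{kj}^2}{2n_k^2L}=F(V)-\frac{\|\hat g\|^2}{2D^2L}=F(V)-\frac{\theta^2}{2\sigma}\|\hat g\|^2.$$

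By Lemma 2, each step multiplies $\mathbb E\Psi$ by at most $1-\theta$. After $DT$ steps the factor is at most $\exp(-T\sqrt{\lambda/L})$. Finally, $L/\lambda=1+4s+\sqrt{8s\log K}$.

*Part (b).* Condition on the state before an outer step. The algorithm maintains $F(W)\le\log K$, so $W\in\mathcal B$ and $\|W-V\|\le2\theta R$. Hence

$$G(W)\le\log K+2\mu\theta^2R^2=3\log K.$$

By Lemma 1, inner steps never increase $G$. Both $f$ and the constant in (3) are nonnegative here, so every inner iterate has $\alpha\|U-W^\circ\|^2\le6\log K$. Since $\nu^2\log K\le K\alpha$,

$$\sum_kL_k\le K\alpha+4\nu^2+2\nu\sqrt{6K\alpha\log K}\le12K\alpha.$$

Let $X$ minimize $G$, and put $\phi=G(X)$. By Lemma 1 and strong convexity, the expected decrease in an inner step is at least

$$\frac{\|\nabla G(U)\|^2}{2D\sum_kL_k}\ge\frac{G(U)-\phi}{12KD}.$$

After $M$ steps,

$$\mathbb EG(U)-\phi\le\zeta:=\frac{\theta^2\epsilon^2}{100\log K}.$$

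This gives (7), because $G(U)=F(U)+\|\hat g\|^2/(2\mu)$ and $F(W^+)\le F(U)$.

Put $g=\mu(V-X)$. For every $Y$, strong convexity of $G$ gives

$$\begin{aligned}F(Y)&\ge\phi+\frac\alpha2\|Y-X\|^2-\frac\mu2\|Y-V\|^2\\&=\phi+\langle g,Y-V\rangle+\frac\mu2\|V-X\|^2+\frac\lambda2\|Y-X\|^2.\end{aligned}$$

As $\mu\ge\lambda$, the last two terms sum to at least $\frac\lambda4\|Y-V\|^2$. This is (6). Also,

$$\|\mathbb E\hat g-g\|\le\mu\,\mathbb E\|U-X\|\le\sqrt{2\mu\zeta}.$$

By Lemma 2, after $t$ outer steps,

$$\mathbb E\Psi\le2e^{-\theta t}\log K+\frac{\zeta+\sqrt{8\zeta\log K}}\theta.$$

For the prescribed $t$, each term is at most $\epsilon/2$. The iteration count follows from $\theta^{-2}=2(1+s\log K)$ and Section 5.2. ∎

### A.3 Finite messages

Normalize $r=1$. Suppose that Algorithm 1 obtains each communicated quantity with error at most $\zeta\le\Lambda$, rounding weights and norms upward and capping $n_k$ at $K$. Then $n_k\ge\beta_k/\Lambda$ and $\sum_kn_k\le3K$, and the iterates remain in $\mathcal B$. The score tables stay consistent with the model because all workers apply the same rounded updates.

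Compare one step with the exact step that uses the same $n_k$ and $S_k$. The proof of part (a) applies to that exact step. The two results differ by at most $\zeta$ times a polynomial in $K,D,\kappa,1/\kappa$, and $\Psi$ is $O(1+\lambda R)$-Lipschitz on $\mathcal B^2$. Hence

$$\mathbb E\Psi^+\le(1-\theta)\Psi+\zeta\cdot\mathrm{poly}(K,D,\kappa,1/\kappa).$$

All transmitted numbers are polynomially bounded. So words of $O(\log(KDP(\kappa+1/\kappa)/\epsilon))$ bits add at most $\epsilon$ to the final error.

## Appendix B. Lower bound

We first treat one random linear system, and then embed $K/2$ independent systems in an MLR problem. We use two published results.

* **Matrix Chernoff bound** [30, Theorem 5.1.1]. If $q_1,\dots,q_m$ are i.i.d. unit vectors in $\mathbb R^n$, then
$$\mathbb E\Big\|\frac1m\sum_jq_jq_j^T\Big\|_{\rm op}\le(e-1)\|\mathbb Eq_1q_1^T\|_{\rm op}+\frac{\log n}m.$$
* **Protocol compression** [31]. Suppose two parties have independent inputs from finite sets, and the transcript of a private-coin protocol has mutual information $\mathcal I$ with the inputs. Then a public-coin protocol with $O((\mathcal I+1)\log^2(\mathcal I+2))$ bits in the worst case simulates it. That is, its transcript and public coins determine a string whose joint law with the inputs is within total variation distance $1/10$ of that of the original transcript.

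### B.1 One linear system

For $A,B\in SO(n)$, define the orthogonal map $H(x,y)=(By,Ax)$ on $\mathbb R^n\oplus\mathbb R^n$. For an integer $\ell$, put

$$\gamma=1-1/\ell,\qquad z(A,B)=(I-\gamma H)^{-1}e_1.$$

**Proposition 3.** *There is a constant $c_0>0$ with the following property. Let $\log^2n\le\ell\le n^{1/12}$, and let Alice and Bob hold independent Haar matrices $A$ and $B$. If the transcript of a deterministic protocol has at most $c_0n\ell/\log n$ bits and determines $\hat z$, then*

$$\Pr\big(\|\hat z-z\|\le\|z\|/10\big)=o(1)\quad\text{as }n\to\infty.$$

For the analysis we extend the transcript to a public *history*. It has three kinds of moves, each selected as a function of the preceding history.

- A *coin* is a sample from a distribution determined by the history.
- A *bit* is a binary function of one party's matrix and the history.
- A *query* to Alice reveals $Aq$, for a unit vector $q$ orthogonal to her earlier queries. Queries to Bob are defined in the same way.

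Given the history, $A$ and $B$ are independent. The conditional law of a matrix changes only at its owner's bits and queries. Each party will receive at most $n/2$ queries. We state the definitions and lemmas for Alice; they hold equally for Bob.

Her *reference law* is the uniform law on matrices consistent with her query answers. Let $\Phi\ge0$ be the Kullback–Leibler divergence of the conditional law of $A$ from the reference law. For a subspace $E$ orthogonal to her queries, let $\iota(E)$ be the divergence between the corresponding two laws of $A|_E$. Write $\iota(q)$ when $E$ is spanned by $q$, and $P_S$ for orthogonal projection onto $S$.

**Lemma 4.** *Conditionally on the history, the following hold.*

*(a) A bit from Alice increases $\Phi$ by at most $1$ in expectation. Querying a basis of $E$ decreases it by $\iota(E)$ in expectation. Coins and Bob's moves leave it unchanged.*

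*(b) For every admissible query $q$ and every subspace $S$,*
$$\mathbb E\|P_SAq\|^2\le8(\iota(q)+\dim S)/n.$$

*(c) For any unit vectors $q_1,\dots,q_m$ orthogonal to her queries, with span $E$,*
$$\sum_j\iota(q_j)\le2\Big\|\sum_jq_jq_j^T\Big\|_{\rm op}\iota(E).$$

*Proof.* (a) Conditioning on a bit increases the divergence, in expectation, by the entropy of that bit. The statement about queries is the chain rule for divergence.

(b) Under the reference law, $u=Aq$ is uniform on the unit sphere of a subspace of dimension $n'\ge n/2$. Let $\xi$ be a standard Gaussian vector in that subspace. Jensen's inequality in the radial variable gives

$$\mathbb Ee^{n'\|P_Su\|^2/4}\le\mathbb Ee^{\|P_S\xi\|^2/4}\le2^{\dim S/2}.$$

Now use the Donsker–Varadhan inequality $\mathbb E_\pi h\le\mathrm{KL}(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^h$.

(c) We use the semigroup argument of [29]. Identify the matrices consistent with the answers with $SO(n')$. Let $\varphi$ be the conditional density, averaged over right translations by the pointwise stabilizer of $E$. Let $\varphi_j$ be its further average over the stabilizer of $q_j$. Their entropies are $\iota(E)$ and $\iota(q_j)$.

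Give skew-symmetric matrices the Frobenius norm, and express gradients in the left-invariant frame. The heat semigroup commutes with the averages above. The entropy of a density is the time integral of its Fisher information along this semigroup. So it suffices to compare Fisher informations for smooth positive $\varphi$.

The component of a skew-symmetric $X$ orthogonal to the stabilizer algebra of $q_j$ has squared norm $2\|Xq_j\|^2$. Therefore

$$\int\frac{\|\nabla\varphi_j\|^2}{\varphi_j}=2\int\frac{\|(\nabla\varphi_j)q_j\|^2}{\varphi_j}\le2\int\frac{\|(\nabla\varphi)q_j\|^2}\varphi.$$

The inequality holds because the last functional is convex in $\varphi$ and invariant under right translation by that stabilizer. Sum over $j$ and use $\sum_j\|Xq_j\|^2\le\|\sum_jq_jq_j^T\|_{\rm op}\|X\|^2$. ∎

Set $\eta=n^{0.7}$ and $m=\lceil n^{0.3}\log n\rceil$. A *routine* for Alice is a continuation of bounded length that uses only coins, her bits, and at most $2m$ queries to her. To *clean* Alice, we keep appending routines as long as some routine lowers the unconditional expectation $\mathbb E\Phi$ by more than $\eta$. She is *clean* when no such routine exists. Both parties are clean initially, since $\Phi=0$.

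**Lemma 5.** *Suppose Alice is clean. Consider any continuation of bounded length with at most $b$ bits from Alice and at most $m$ queries to her. Bob's moves are arbitrary. At its end, let the history determine a subspace $E$ of dimension at most $m$, orthogonal to her queries. Then*

$$\mathbb E(\iota(E)-b)_+\le\eta+1.$$

*Proof.* We build a routine. Use coins to draw a copy $B'$ from the conditional law of $B$, together with seeds for all future coins. The continuation run with $B'$ in place of $B$ is now a function of $A$ and public information. It has the same law as the real continuation.

Alice sends one bit saying whether this simulated continuation would end with $\iota(E)>b$. If so, it is carried out and a basis of $E$ is queried. Otherwise the routine stops.

Her first bit is determined by the completed simulated history. So just before $E$ is queried, the conditional law of $A$ is the same as at that history in the real continuation. By Lemma 4(a), the routine changes $\mathbb E\Phi$ by at most $1-\mathbb E(\iota(E)-b)_+$. Since Alice is clean, this is at least $-\eta$. ∎

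*Proof of Proposition 3.* Let $b=\lfloor n/400\rfloor$ and $J=\lceil\log_2n\rceil$. For small $c_0$, the protocol splits into at most $\lfloor\ell/(J+2)\rfloor$ chunks of at most $b$ bits. All later chunks are empty.

**Construction.** We make a chain of queries $q_0=e_1,q_1,q_2,\dots$, alternating between the parties and starting with Alice. Let $a_t$ be the answer to $q_t$. Let $S_t$ be the span of all queries made so far to the other party, whom we call *idle*.

Define $q_{t+1}$ as the normalized projection of $a_t$ onto $S_t^\perp$. If that projection vanishes, take any unit vector in $S_t^\perp$. Then

$$\|q_{t+1}-a_t\|^2\le2\|P_{S_t}a_t\|^2.\tag{8}$$

The history is built in phases. A phase runs the next chunk and then makes $J+2$ chain queries. Before each of the last two, the idle party is cleaned. We continue until at least $5\ell$ chain queries have been made.

Outside cleaning, only protocol bits can increase $\mathbb E\Phi$. Each party therefore runs at most $n\ell/\eta$ routines in total, and receives $O(\ell+mn\ell/\eta)\le\eta$ queries for large $n$. Between two of its cleanings, a party sends at most $b$ bits and receives at most $J+2\le m$ queries. Thus Lemma 5 applies throughout.

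**The divergence decays within a phase.** Let $\Delta_u$ be the expectation of $\iota(q)$ just before the $u$-th chain query $q$ of a phase. Lemma 5 gives $\Delta_1\le b+\eta+1\le n$.

Let $u\le J$, and condition on the history before this query, which we call $q_t$. For every unit vector $v$, (8) and Lemma 4(b) give

$$\mathbb E\langle v,q_{t+1}\rangle^2\le2\mathbb E\langle v,a_t\rangle^2+4\mathbb E\|P_{S_t}a_t\|^2\le48(\iota(q_t)+\eta)/n.$$

Consider the continuation that uses coins to draw $m$ independent copies of $q_{t+1}$ from its conditional law. Let $E$ be their span and $\Sigma$ their empirical second-moment matrix. By the matrix Chernoff bound, unconditionally,

$$\mathbb E\|\Sigma\|_{\rm op}\le(96\Delta_u+97\eta)/n.$$

Querying or cleaning one party does not change the other party's function $\iota$. So Lemma 4(c), Lemma 5 and $\|\Sigma\|_{\rm op}\le1$ give

$$\Delta_{u+1}\le2\,\mathbb E\big[\|\Sigma\|_{\rm op}\,\iota(E)\big]\le2b\,\mathbb E\|\Sigma\|_{\rm op}+2(\eta+1)\le\frac{\Delta_u}2+3\eta.$$

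Hence $\Delta_{J+1}\le6\eta+1$. The party answering query $J+2$ has sent no bits since it was cleaned, so $\Delta_{J+2}\le\eta+1$.

**The projections change little.** We claim that for all $t<5\ell$,

$$\mathbb E\|q_{t+1}-a_t\|^2=O(\eta/n).\tag{9}$$

For the last two queries of a phase, this follows from the preceding bounds, Lemma 4(b) and (8).

For the first $J$ queries, the variables $q_t,a_t,S_t$ do not use the bits of the current chunk. We may therefore compute the expectation in the continuation that omits this chunk. There Lemma 5 applies with no bits and gives $\mathbb E\iota(q_t)\le\eta+1$. Lemma 4(b) and (8) again give (9).

For $t\ge\ell$, the protocol has ended and the current chunk is empty. So $\mathbb E\iota(q_t)\le\eta+1$ in the actual history, which determines $\hat v=\hat z/\|\hat z\|$ (take $\hat v=0$ if $\hat z=0$). Place Alice's queries in the first summand of $\mathbb R^{2n}$ and Bob's in the second. The $q_t$ are then orthonormal, and $a_t=Hq_t$. Lemma 4(b) and (9) give

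$$\mathbb E\langle\hat v,q_{t+1}\rangle^2=O(\eta/n)\qquad(\ell\le t<5\ell).\tag{10}$$

**The output misses the solution.** Since $H$ is orthogonal, (9) implies

$$\mathbb E\sum_{t<5\ell}\|H^te_1-q_t\|=O(\ell^2n^{-0.15})=o(\sqrt\ell).$$

By Markov's inequality, with probability $1-o(1)$,

$$z=\sum_{t<5\ell}\gamma^tq_t+\gamma^{5\ell}H^{5\ell}z+\xi,\qquad\|\xi\|=o(\sqrt\ell).$$

Let $\bar q=\ell^{-1/2}\sum_{t=\ell+1}^{2\ell}q_t$, a unit vector. We have $\sum_t\gamma^{2t}\le\ell$, $\gamma^{5\ell}\le e^{-5}$ and $\gamma^{2\ell}\to e^{-2}$. So on this event, for large $n$,

$$\|z\|\le1.01\sqrt\ell,\qquad\langle z,\bar q\rangle\ge0.12\sqrt\ell.$$

If also $\|\hat z-z\|\le\|z\|/10$, then $\langle\hat v,\bar q\rangle\ge0.01$. But (10) gives $\mathbb E|\langle\hat v,\bar q\rangle|=O(\sqrt\ell\,n^{-0.15})=o(1)$. Another use of Markov's inequality completes the proof. ∎

### B.2 Embedding the systems in MLR

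Take the parameters of Theorem 2. Replicating the dataset does not change $F$, so we may assume

$$n=\lfloor D/4\rfloor,\qquad N=4nK.$$

Set $\ell=\lfloor(200N\lambda)^{-1/2}\rfloor$ and $\tau=D^{-6}$. Then $\ell=\Theta(\sqrt{\kappa/(KD)})$ and $\Omega(\log^5D)\le\ell\le n^{1/12}$.

For each block $c=1,\dots,K/2$, Alice holds $A_c\in SO(n)$ and Bob holds $B_c\in SO(n)$. Let

$$G_c=I-\gamma H_c,\qquad Q_c=G_c^TG_c,\qquad z_c=G_c^{-1}e_1.$$

Then $\ell^{-2}I\preceq Q_c\preceq4I$ and $1/2\le\|z_c\|\le\ell$. Each party knows half of the rows of $G_c$.

Block $c$ has two classes, $c^+$ and $c^-$. A data point has a *head* of $K/2$ features and a *tail* of $2n$ features; any remaining features are zero. For every row $g$ of $G_c$, include the two points $\frac12(e_c,\pm g)$, each once with label $c^+$ and once with label $c^-$. Call the resulting objective $F_0$.

Now let $g_c$ be the first row of $G_c$. Multiply the tail by $1+\tau$ in two points of each block: $\frac12(e_c,g_c)$ with label $c^+$, and $\frac12(e_c,-g_c)$ with label $c^-$. This defines $F$. All points have norm at most $1$, and each party can construct $N/2$ of them.

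**Lemma 6.** *For large $D$, if $F(\widehat W)-F^*\le D^{-17}$, then for every $c$ the tail of $\hat w_{c^+}/\tau$ is within $0.02\|z_c\|$ of $z_c$.*

*Proof.* Let $\bar W$ minimize $F_0$. The unperturbed data are invariant under negating all tails, so $\bar W$ has zero tails. On models with zero tails, $F_0$ is invariant under permuting the blocks and under swapping the two classes of a block. Hence there is $\omega\ge0$ such that each point gives probability $(1-\omega)/2$ to each class of its own block and $\omega/(K-2)$ to every other class. For $K=2$, take $\omega=0$.

Compare $\bar W$ with the model $w_{c^\pm}=(6\log D)(e_c,0)$. This gives

$$\log2+\omega\le F_0(\bar W)\le\log2+D^{-2}+18\lambda K\log^2D.$$

Since $\lambda K\ell^2=O(1/D)$, it follows that $\omega\ell^2=o(1)$.

The perturbation does not change the probabilities at $\bar W$. Row $c^\pm$ of $\nabla F(\bar W)$ is therefore $\mp\frac\tau{2N}(0,g_c)$.

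Consider a direction $U$ with rows $\pm(0,u_c)$ for the classes $c^\pm$. Its score changes have mean zero under each $p_i(\bar W)$. Also, terms that mix heads and tails cancel between the two signs of a row. Thus row $c^\pm$ of $\nabla^2F_0(\bar W)U$ is

$$\pm\frac1{2N}\big(0,(Q_c+E_c)u_c\big),\qquad E_c=2N\lambda I+\omega(\bar Q_c-Q_c).$$

Here $\bar Q_c$ is the average of the other blocks' matrices, taken to be zero when $K=2$. For large $D$ we have $\ell^2\|E_c\|_{\rm op}\le0.011$.

Choose $u_c=\tau(Q_c+E_c)^{-1}g_c$, so that $\nabla F(\bar W)+\nabla^2F_0(\bar W)U=0$. Since $g_c=Q_cz_c$,

$$\|u_c/\tau-z_c\|=\|(Q_c+E_c)^{-1}E_cz_c\|\le0.012\|z_c\|.$$

In particular, $\|U\|\le\tau D$.

The Hessians of $F$ and $F_0$ at $\bar W$ differ by $O(\tau)$ in operator norm. The third derivative of $F$ is bounded by an absolute constant, because $\|x_i\|\le1$. Hence $\|\nabla F(\bar W+U)\|=O(\tau^2D^2)$. Strong convexity and $\kappa\le D^3$ now give

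$$\|\widehat W-\bar W-U\|\le\sqrt{2\kappa D^{-17}}+O(\kappa\tau^2D^2)=O(\tau/D).$$

The claim follows because $\|z_c\|\ge1/2$. ∎

### B.3 Proof of Theorem 2

Draw all matrices independently from Haar measure. Round each to a fixed finite net of $SO(n)$ with operator-norm radius $1/(100\ell)$. By the resolvent identity, rounding changes each $z_c$ by at most $1\%$ of its norm.

Run the given protocol on the dataset built from the rounded matrices, and suppose it uses at most $C$ bits. Fix its coins so that it succeeds with probability at least $2/3$ over the inputs. The parties then announce the tails of $\hat w_{c^+}/\tau$, clipped to $[-D,D]$ and rounded to multiples of $1/D$. The transcript has at most $C'=C+O(KD\log D)$ bits. By Lemma 6, on success it determines every $z_c$ of the unrounded matrices to relative error less than $1/10$.

The blocks are independent, so their mutual informations with the transcript sum to at most $C'$. Some block therefore has mutual information $\mathcal I\le2C'/K$. Let each party sample its inputs for all other blocks privately. This gives a private-coin protocol for one block, with independent finite inputs and information $\mathcal I$.

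Compress this protocol and fix its coins. Letting each party round its own matrix, we obtain a deterministic protocol for Haar inputs. It uses $O((\mathcal I+1)\log^2(\mathcal I+2))$ bits and succeeds with probability greater than $1/2$. Proposition 3 forces $\mathcal I=\Omega(n\ell/\log^3n)$, and so

$$C+O(KD\log D)=\Omega(KD\ell/\log^3D).$$

Since $\ell=\Omega(\log^5D)$, the second term on the left is negligible. Finally, $KD\ell=\Theta(\sqrt{KD\kappa})$, which proves the theorem. ∎
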